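# A SHORT EXISTENCE PROOF FOR IMPLICIT VARIATIONAL-LIKE INCLUSIONS WITH GENERAL (H, η)-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the existence theorem of Alimohammady and Roohi for implicit variational-like inclusions. Under their Lipschitz, strong monotonicity and strong accretivity hypotheses, the proof works in every real Banach space and needs only a weaker inequality between the constants.

*Mathematics Subject Classification.* Primary 47H05; Secondary 47H06, 47J22, 49J40.

*Key words and phrases.* General (H, η)-monotone operator, strongly accretive mapping, variational-like inclusion.

## 1. Introduction

Variational inclusions extend variational inequalities by allowing a set-valued operator of monotone type in place of a normal cone. They are usually solved by iterating a map built from a proximal mapping; see [1, 5, 9, 10]. Following Xia and Huang [9], Alimohammady and Roohi [1, Theorem 4.7] used this method to solve
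$$0\in S(x,y)+T(\psi(x)),\qquad y\in M(x),$$
in Banach spaces whose modulus of smoothness is at most $ct^2$. Their iteration contains the term $x-\psi(x)$. To control it they quote an inequality for uniformly smooth spaces from [9], which brings the constant $\sqrt{1-2k+64c\delta^2}$ into the hypothesis. We know of no other proof of their theorem.

We show that this term, and with it the geometry of the space, can be left out. Under the hypotheses of [1], the operator $(H+\lambda T)\circ\psi$ is onto and stretches distances by a larger factor than the remaining terms do. These two facts suffice. The smoothness inequality is not needed, no proximal mapping is constructed, and convergence follows from a one-line estimate with a fixed ratio. The only theorem used without proof is Banach's contraction principle.

The ingredients are classical. Continuous strongly accretive self-maps of a Banach space are onto by work of Deimling [4]; we prove the Lipschitz case in a few lines from Kato's form of accretivity [6]. Estimates of the same kind were given by Liu [7] and, in finite dimensions, in [3, Lemma 19]. Playing a surjective map against a Lipschitz map is the idea of Arutyunov's coincidence theorem [2], and the selection of points from $M$ is Nadler's [8]. Iterations that prescribe $\psi(x_{n+1})$ rather than $x_{n+1}$ have been used for related inclusions in [5, 10]. Our contribution is the observation that these elementary ideas give the whole theorem of [1], in a stronger form.

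Section 2 fixes the terminology. Section 3 proves the two properties of $(H+\lambda T)\circ\psi$. Section 4 solves the inclusion, and the theorem of [1] appears there as Corollary 4.3.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $\multimap$ denotes a set-valued map. The constants $k,\delta,r,s,\beta,\gamma,\lambda$ are positive, and $\rho,\xi,\tau$ are nonnegative.

**Definition 2.1.** Let $\eta:X\times X\to X$, $H:X\to X^*$ and $T:X\multimap X^*$.

(a) $\eta$ is *$\gamma$-Lipschitz* if $\|\eta(u,v)\|\le\gamma\|u-v\|$ for all $u,v$.

(b) $T$ is *$\beta$-strongly $\eta$-monotone* if $\langle u^*-v^*,\eta(u,v)\rangle\ge\beta\|u-v\|^2$ whenever $u^*\in T(u)$ and $v^*\in T(v)$. The same term applies to single-valued maps.

(c) $T$ is *general $\beta$-strongly $(H,\eta)$-monotone* if it satisfies (b) and $(H+\lambda T)(X)=X^*$ for all $\lambda>0$.

**Definition 2.2.** A map $\psi:X\to X$ is *$k$-strongly accretive* if for all $u,v\in X$ some $j\in X^*$ satisfies
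$$\|j\|=\|u-v\|,\qquad \langle j,u-v\rangle=\|u-v\|^2,\qquad \langle j,\psi(u)-\psi(v)\rangle\ge k\|u-v\|^2 .$$

Applying $j$ to the vectors on the right-hand sides below gives, for every $\varepsilon>0$,
$$k\|u-v\|\le\|\psi(u)-\psi(v)\|, \tag{2.1}$$
$$(1+\varepsilon k)\|u-v\|\le\|u-v+\varepsilon(\psi(u)-\psi(v))\|. \tag{2.2}$$

**Definition 2.3.** A map $M:X\multimap X$ with nonempty values is *$D$-Lipschitz with constant $\tau$* if the Hausdorff distance between $M(u)$ and $M(v)$ is at most $\tau\|u-v\|$ for all $u,v$. Equivalently,
$$\operatorname{dist}(y,M(v))\le\tau\|u-v\|\qquad\text{for all }u,v\in X,\ y\in M(u). \tag{2.3}$$

The *modulus of smoothness*
$$\rho_X(t)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|\le1,\ \|y\|\le t\right\}$$
is needed only to compare our hypothesis with that of [1].

## 3. The operator $(H+\lambda T)\circ\psi$

**Lemma 3.1.** *Suppose that $\psi:X\to X$ is $k$-strongly accretive and $\delta$-Lipschitz. Then $\psi(X)=X$.*

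*Proof.* Fix $z\in X$ and $0<\varepsilon<k/\delta^2$, and let $F(x)=x-\varepsilon(\psi(x)-z)$. Given $x,v\in X$, put $u=x-\varepsilon(\psi(x)-\psi(v))$. Then $u-v=F(x)-F(v)$ and $\|u-x\|\le\varepsilon\delta\|x-v\|$. By (2.2),
$$\begin{aligned}
(1+\varepsilon k)\|F(x)-F(v)\|&\le\|u-v+\varepsilon(\psi(u)-\psi(v))\|\\
&=\|x-v+\varepsilon(\psi(u)-\psi(x))\|\le(1+\varepsilon^2\delta^2)\|x-v\|.
\end{aligned}$$
Since $\varepsilon^2\delta^2<\varepsilon k$, the map $F$ is a contraction. Its fixed point solves $\psi(x)=z$. ∎

The next estimate is the usual strong monotonicity computation, which also underlies [1, Theorem 3.8].

**Lemma 3.2.** *Suppose that $\psi$ is as in Lemma 3.1, $\eta$ is $\gamma$-Lipschitz, $H$ is $r$-strongly $\eta$-monotone, and $T$ is general $\beta$-strongly $(H,\eta)$-monotone. For $\lambda>0$ put*
$$A=(H+\lambda T)\circ\psi,\qquad m=k(r+\lambda\beta)/\gamma .$$
*Then $A(X)=X^*$, and*
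$$m\|u-v\|\le\|u^*-v^*\|\qquad\text{whenever }u^*\in A(u),\ v^*\in A(v). \tag{3.1}$$

*Proof.* Both $\psi$ and $H+\lambda T$ are onto, so $A$ is onto. The monotonicity inequalities for $H$ and $\lambda T$ add up to
$$(r+\lambda\beta)\|\psi(u)-\psi(v)\|^2\le\langle u^*-v^*,\eta(\psi(u),\psi(v))\rangle\le\gamma\|u^*-v^*\|\,\|\psi(u)-\psi(v)\|.$$
Together with (2.1), this gives (3.1). ∎

## 4. Solvability of the inclusion

**Problem 4.1.** Given $\psi:X\to X$, $S:X\times X\to X^*$, $M:X\multimap X$ and $T:X\multimap X^*$, find $x\in X$ and $y\in M(x)$ such that
$$0\in S(x,y)+T(\psi(x)).$$

This is Problem 4.1 of [1]. The codomain $X$ printed for $S$ in [1, Theorem 4.7(d)] must be read as $X^*$, as in that problem. The values of $M$ are tacitly nonempty in [1].

**Theorem 4.2.** *Let $X$ be a real Banach space, and suppose that*

(a) *$\psi$ is $k$-strongly accretive and $\delta$-Lipschitz;*

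(b) *$H:X\to X^*$ is $r$-strongly $\eta$-monotone and $s$-Lipschitz;*

(c) *$T$ is general $\beta$-strongly $(H,\eta)$-monotone;*

(d) *$S$ is $\rho$-Lipschitz in its first variable and $\xi$-Lipschitz in its second;*

(e) *$\eta$ is $\gamma$-Lipschitz;*

(f) *$M$ has nonempty closed values and is $D$-Lipschitz with constant $\tau$.*

*If, for some $\lambda>0$,*
$$\frac{\gamma}{r+\lambda\beta}\,(s\delta+\lambda\rho+\lambda\tau\xi)<k, \tag{4.1}$$
*then Problem 4.1 has a solution.*

*Proof.* Take $A$ and $m$ from Lemma 3.2, and put $B(x,y)=H(\psi(x))-\lambda S(x,y)$. The inclusion to be solved is exactly $B(x,y)\in A(x)$. By (4.1) we can fix $\sigma>\tau$ with
$$\ell:=s\delta+\lambda\rho+\lambda\sigma\xi<m.$$

Start from any $x_0\in X$ and $y_0\in M(x_0)$. Given $x_n$ and $y_n\in M(x_n)$, choose $x_{n+1}$ and then $y_{n+1}\in M(x_{n+1})$ so that
$$B(x_n,y_n)\in A(x_{n+1}),\qquad \|y_{n+1}-y_n\|\le\sigma\|x_{n+1}-x_n\|.$$
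The first choice is possible because $A$ is onto. The second is possible by (2.3) if $x_{n+1}\ne x_n$; otherwise take $y_{n+1}=y_n$. For $n\ge1$, (3.1) and the Lipschitz conditions give
$$m\|x_{n+1}-x_n\|\le\|B(x_n,y_n)-B(x_{n-1},y_{n-1})\|\le\ell\|x_n-x_{n-1}\|.$$
The increments of both sequences are therefore $O((\ell/m)^n)$, so $x_n\to x$ and $y_n\to y$ for some $x,y\in X$.

By (2.3), $\operatorname{dist}(y_n,M(x))\le\tau\|x_n-x\|\to0$. Since $M(x)$ is closed, $y\in M(x)$. Finally, choose $u$ with $B(x,y)\in A(u)$. By (3.1) and the continuity of $B$,
$$m\|u-x_{n+1}\|\le\|B(x,y)-B(x_n,y_n)\|\to0.$$
Hence $u=x$, and $B(x,y)\in A(x)$. ∎

**Corollary 4.3** ([1, Theorem 4.7]). *Let $X$ be a uniformly smooth real Banach space with $\rho_X(t)\le ct^2$ for some $c>0$ and all $t\ge 0$. Suppose that* (a)–(f) *hold and that, for some $\lambda>0$,*
$$\sqrt{1-2k+64c\delta^2}+\frac{\gamma}{r+\lambda\beta}\,(s\delta+\lambda\rho+\lambda\tau\xi)<1. \tag{4.2}$$
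*Then Problem 4.1 has a solution.*

*Proof.* The case $X=\{0\}$ is trivial. Otherwise $k\le\delta$ by (2.1). Taking $\|x\|=1$ and $y=2x$ in the definition of $\rho_X$ gives $1\le\rho_X(2)\le4c$. Thus $64c\delta^2\ge k^2$, so the square root in (4.2) is at least $1-k$. Therefore (4.2) implies (4.1). ∎

This completes the proof of the theorem of [1]. The hypothesis on the constants can also be freed from $\lambda$, $r$, $s$ and $\delta$.

**Corollary 4.4.** *Let $X$ be a real Banach space. If* (a)–(f) *hold and $\gamma(\rho+\tau\xi)<k\beta$, then Problem 4.1 has a solution.*

*Proof.* As $\lambda\to\infty$, the left side of (4.1) tends to $\gamma(\rho+\tau\xi)/\beta<k$. So (4.1) holds for large $\lambda$. ∎

**Example 4.5.** Let $X=\mathbb R$, $\psi(x)=H(x)=x$, $T(x)=M(x)=\{x\}$, $\eta(x,y)=x-y$ and $S(x,y)=1-\theta(x+y)/2$, where $0<\theta\le1$. Then (a)–(f) hold with $\rho=\xi=\theta/2$ and all other constants equal to $1$.

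For $\theta<1$, Corollary 4.4 applies. Condition (4.2) fails for every admissible choice of constants, because $k\le1\le\delta$ and $c\ge1/4$ make its square root at least $\sqrt{15}$.

For $\theta=1$ there is no solution, since $S(x,x)+T(x)=\{1\}$. In this case equality holds both in (4.1) and in the condition of Corollary 4.4. Hence neither strict inequality can be replaced by a non-strict one.

**Remark 4.6.** (a) The proofs of Theorem 4.2 and Corollary 4.3 use $r$ and $\beta$ only through the positive number $r+\lambda\beta$. They remain valid when one of $r,\beta$ is zero, with $H$ still $s$-Lipschitz. This covers both variants in [1, Remark 4.8].

(b) Like [1, Theorem 4.7], our results assert existence. The sequence in our proof is defined implicitly and differs from that of [1, Algorithm 4.4]. We do not claim that the latter converges under (4.1).
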